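# The maximum saving partition problem with ordinal weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much can be saved in the MAXIMUM SAVING PARTITION PROBLEM when only the order of the weights is known. We construct one partition that is a $\frac12$-approximation for the Min, Max, Mean and two convex cost functions simultaneously. For Max no deterministic algorithm does better, but a randomized polynomial algorithm achieves $0.505$ on every independence system. The best randomized ratio for Max is exactly $\frac47$ when the feasible sets have at most two items, a value previously known for forests. It is also exactly $\frac47$ for fractional partitions of arbitrary independence systems. For Min with a bipartite compatibility graph, the best randomized ratio is exactly $\frac45$.

*Keywords:* Partitioning; Color saving; Ordinal algorithms; Matching; Approximation algorithms

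## 1. Introduction

Suppose that jobs are to be processed in groups, and that a group costs as much as the highest skill level required by one of its jobs. A planner may know which of two jobs is harder, and yet not know what the skill levels will cost. The groups must then be formed from the ranking alone.

When the costs are known, this is the MAXIMUM SAVING PARTITION PROBLEM of Hassin and Monnot [10]. An instance consists of *items* $V=\{1,\dots,n\}$ with weights $w_v\ge0$, and a family $\mathscr S$ of *feasible* sets that contains the singletons and is closed under taking subsets. A feasible set $S$ has a cost $f(S)$ and a *saving* $g(S)=w(S)-f(S)$. The goal is a partition of $V$ into feasible sets with maximum total saving. When $\mathscr S$ consists of the independent sets of a graph, we obtain weighted COLOR SAVING.

Five cost functions are studied in [10]. **Max**, **Min** and **Mean** charge the largest, the smallest and the average weight in $S$. For a constant $0\le\alpha<1$, **Max-Convex** and **Ext-Convex** charge $\alpha$ times the largest weight, plus $1-\alpha$ times the second largest or the smallest weight, respectively. A singleton always costs its weight.

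With equal weights, the ratios $\frac23$ [9] and later $\frac{193}{240}$ [2] were obtained. With arbitrary weights, the published guarantee is $\frac12$ [5,10]. One of the algorithms of [10], First Fit 2-packing, uses the weights only to sort the items. It achieves $\frac12$ for four of the five functions, but fails to do so for **Mean**. This suggests our question: *how much can be saved when only the order of the weights is known?*

Call an algorithm *ordinal* if it receives $\mathscr S$ and an indexing of the items with $w_1\ge\dots\ge w_n$, but not the weights. It is a $\rho$-approximation if its expected saving is at least $\rho$ times the optimum for every weight vector in this order. The *compatibility graph* $G$ has the feasible 2-sets as edges. We prove the following.

- One deterministic ordinal algorithm returns a partition that is a $\frac12$-approximation for all five functions at once (Theorem 1). For **Max**, this is best possible among deterministic ordinal algorithms.
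- For **Max**, a randomized ordinal algorithm achieves $\frac47$ whenever the feasible sets have at most two items, for every graph $G$ (Theorem 4). The same ratio is attainable for every $\mathscr S$ if fractional partitions are allowed (Theorem 5). Both bounds are tight.
- For **Max** and every $\mathscr S$, a randomized ordinal algorithm returns an integral partition with ratio $0.505$ (Theorem 6).
- For **Min** and bipartite $G$, the best randomized ordinal ratio is $\frac45$ (Theorems 7 and 8).

The algorithms for integral partitions run in polynomial time, given a membership oracle for $\mathscr S$. Theorem 5 is an existence statement.

The closest earlier results concern online matching. If the feasible sets have at most two items, an ordinal solution for **Max** is a random matching that is large in every initial segment of the vertex order. Online algorithms for general vertex arrivals supply such matchings. They achieve $\frac12+\Omega(1)$ [7], and about $0.526$ for fractional matchings [15], which is optimal online [14].

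Bosek, Gutowski, Putra and Zych-Pawlewicz [3] recently showed that the optimal ratio on forests is $\frac47$, also when the arrival sequence is known in advance. The upper bound $\frac47$ is therefore theirs. We show that, once the order is known, neither odd cycles nor, in the fractional setting, larger feasible sets cause any further loss. Ordinal algorithms for metric matching were studied in [1], and matchings that are good for all cardinality bounds at once in [11,12].

We will use the following notation. Let $V_t=\{1,\dots,t\}$ and $\lambda_t=w_t-w_{t+1}$, where $w_{n+1}=0$. For a partition $P$, let
$$s_t(P)=t-|\{S\in P:S\cap V_t\ne\emptyset\}|,\qquad r_t(P)=t-|\{S\in P:S\subseteq V_t\}|.$$
The savings of $P$ under **Max** and **Min** are
$$g_{\max}(P)=\sum_t\lambda_ts_t(P),\qquad g_{\min}(P)=\sum_t\lambda_tr_t(P).\tag{1}$$
For $\theta>0$ let $V(\theta)=\{v:w_v\ge\theta\}$. Thus $V(\theta)=V_t$ on the interval $(w_{t+1},w_t]$, whose length is $\lambda_t$. The *first* item of a set is the one of smallest index. A *2-packing* is a partition into feasible sets of size at most two, and we identify it with a matching of $G$.

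Section 2 contains the deterministic algorithm. Section 3 reduces randomized ordinal approximation to a problem with known weights, which we solve in Sections 4–6. Section 7 gives the upper bounds. We do not determine the best ratio for **Max** with integral partitions and arbitrary $\mathscr S$. It lies between $0.505$ and $\frac47$.

## 2. $\frac12$-approximation

An *assignment* of a set $F\subseteq V$ is a matching that pairs each item of $F$ with an earlier neighbor outside $F$.

Algorithm **Ordinal 2-packing**.

1. Start with $F=\emptyset$. For $v=1,\dots,n$, add $v$ to $F$ if $F\cup\{v\}$ has an assignment.
2. Start with $L=\emptyset$. For each $u\notin F$ in increasing order, add $u$ to $L$ if the items of $L\cup\{u\}$ can be matched to distinct later neighbors in $F$.
3. Return an assignment $M$ of $F$ whose other ends are $L$.

Every test is a bipartite matching problem. Step 2 is the greedy algorithm in a transversal matroid of rank $|F|$. Hence $M$ exists, and $L\cap V_t$ is a maximum independent subset of $V_t\setminus F$ for every $t$.

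**Theorem 1.** *For every $\mathscr S$ and all weights in the given order, the output of* **Ordinal 2-packing** *is a $\frac12$-approximation simultaneously for* **Min**, **Max**, **Mean**, **Max-Convex** *and* **Ext-Convex**.

**Proof.** We start with an observation.

$(*)$ Let $u\notin F$, and let $v>u$ be a neighbor of $u$. If some assignment of $F$ gives $u$ no partner earlier than $v$, then $v\in F$.

Indeed, its restriction to $F\cap V_{v-1}$, together with $uv$, passes the test for $v$ in Step 1.

Fix $t$ and a feasible partition $P$. By $(*)$, no two adjacent items of $V_t$ are both missed by the edges of $M$ inside $V_t$. So each set of $P$ contains at most one such missed item, and
$$2|F\cap V_t|\ge s_t(P).\tag{2}$$

Next, let $H$ be the bipartite graph joining each item of $V_t\setminus F$ to its later neighbors in $F$. The edges of $M$ in $H$ form a maximum matching of $H$. Let $X$ be the set of items of $V_t\setminus F$ that can be reached by an $M$-alternating path in $H$ from an item of $V_t$ missed by $M$. Let $\Gamma$ be the set of neighbors of $X$ in $H$. By maximality, $\Gamma$ is matched into $X$, so $M$ misses exactly $|X|-|\Gamma|$ items of $V_t$.

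For $u\in X$, switching along its path gives an assignment of $F$ that misses $u$. By $(*)$, all later neighbors of $u$ lie in $F$, and therefore in $\Gamma$. Consequently a set $S\in P$ has at most one item in $X$. If it has one, then either $S$ meets $\Gamma$, or this item is the last one of $S$ and $S\subseteq V_t$. It follows that $|X|-|\Gamma|\le|\{S\in P:S\subseteq V_t\}|$, that is,
$$|(F\cup L)\cap V_t|\ge r_t(P).\tag{3}$$

Multiply (2) and (3) by $\lambda_t$ and sum over $t$. Since $w(L)\ge w(F)$, we obtain
$$w(F)\ge\tfrac12g_{\max}(P),\qquad w(L)\ge\tfrac12\big(w(F)+w(L)\big)\ge\tfrac12g_{\min}(P).$$
The savings of $M$ under **Max**, **Min** and **Mean** are $w(F)$, $w(L)$ and $\frac12(w(F)+w(L))$. The saving of $P$ under **Mean** is at most $g_{\min}(P)$. Under either convex function, $M$ saves $\alpha w(F)+(1-\alpha)w(L)$, and $P$ saves at most $\alpha g_{\max}(P)+(1-\alpha)g_{\min}(P)$. $\square$

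## 3. Generic algorithm

The following algorithm is used in Sections 4–6. It applies the ellipsoid method in the manner of Carr and Vempala [4].

Let $\mathscr P$ be the class of all feasible partitions, or of all 2-packings. Let $\sigma_t$ stand for $s_t$ under **Max** and for $r_t$ under **Min**, and put $\sigma_t^*=\max_{P\in\mathscr P}\sigma_t(P)$. A *$\rho$-subroutine* is a polynomial algorithm that, given rational weights in the prescribed order, returns $P\in\mathscr P$ and numbers $u_t\ge\sigma_t^*$ such that
$$\sum_t\lambda_t\sigma_t(P)\ge\rho\sum_t\lambda_tu_t.\tag{4}$$
Here $\rho$ is a rational constant. The subroutine is called only on trial weights, never on the true ones.

**Algorithm 1.**

1. Set $\bar u_t=n$ for all $t$.
2. Run the ellipsoid method on the system
$$\lambda\ge0,\qquad\sum_t\lambda_t\big(\rho\bar u_t-\sigma_t(P)\big)\ge1\quad(P\in\mathscr P).$$
At a trial point $\lambda\ge0$, call the subroutine with $w_v=\sum_{t\ge v}\lambda_t$. If $u_t<\bar u_t$ for some $t$, replace $\bar u_t$ by $\lfloor u_t\rfloor$ and restart Step 2. Otherwise use the inequality of the returned partition as a cut.
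3. Find probabilities $p_P$ on the partitions of the last run such that $\sum_Pp_P\sigma_t(P)\ge\rho\bar u_t$ for all $t$. Return $P$ with probability $p_P$.

**Lemma 2.** *Given a $\rho$-subroutine, Algorithm 1 is a polynomial ordinal algorithm with $\mathbb E\,\sigma_t(P)\ge\rho\sigma_t^*$ for every $t$. Its expected saving is at least $\rho$ times that of every member of $\mathscr P$.*

**Proof.** Since $\sigma_t^*$ is an integer, $\bar u_t\ge\sigma_t^*$ holds throughout, and there are at most $n^2$ restarts. In the last run, (4) shows that every cut is violated by its trial point. The ellipsoid method therefore stops with polynomially many inequalities that have no nonnegative solution [8]. By Farkas' lemma the probabilities of Step 3 exist, and they can be found by linear programming. The last assertion follows from (1). $\square$

## 4. Max criterion: 2-packings and fractional partitions

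We bound $s_t$ by giving the items values $\zeta_v\ge0$. If $\zeta(S\cap V_t)\le1$ for every $S\in P$, then
$$s_t(P)=\sum_{S\in P:\,S\cap V_t\ne\emptyset}(|S\cap V_t|-1)\le\sum_{v\in V_t}(1-\zeta_v).\tag{5}$$
The values for all $t$ will come from a single dual solution.

An edge $uv$ with $u<v$ saves $w_v$. For these edge weights, Edmonds' algorithm [6] (see also [13, Chapter 26]) returns a maximum weight matching $M$ and numbers $y_v\ge0$. It also returns a laminar family of odd sets $B$ of size at least three, called *blossoms*, with numbers $z_B>0$. Write $z(uv)=\sum_{B\ni u,v}z_B$. The following properties hold.

- (E1) $y_u+y_v+z(uv)\ge w_v$ for every edge $uv$ with $u<v$, with equality on $M$.
- (E2) Each blossom $B$ contains $(|B|-1)/2$ edges of $M$, and $M$ saves $Y+Z$, where $Y=\sum_vy_v$ and $Z=\frac12\sum_B(|B|-1)z_B$.
- (E3) Each item of a blossom $B$ lies on an edge inside $B$ for which (E1) is an equality.

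Let $h_v$ be the sum of $z_B$ over the blossoms whose first item is $v$. Let $e_v$ be the sum over the other blossoms containing $v$. Define $c_v$, which may be negative, by
$$w_v=y_v+c_v+e_v.$$
Note that $\sum_ve_v=2Z$ and $\sum_vh_v=\sum_Bz_B\le Z$. For an edge $uv$ with $u<v$ we have $z(uv)\le e_v$. Thus (E1) gives
$$c_v\le y_u,\qquad 2c_v+e_v=2(w_v-y_v)-e_v\le2y_u+z(uv).\tag{6}$$

For $\theta>0$, define three subsets of $V(\theta)$:
$$\begin{aligned}
I(\theta)&=\{v\in V(\theta):\tfrac32y_v\le\theta<\tfrac32c_v\},\\
A(\theta)&=\{v\in V(\theta):2y_v+e_v+h_v\le\theta<c_v\},\\
C(\theta)&=\{v\in V(\theta):y_v\le\theta<2c_v+e_v\}.
\end{aligned}$$
Let $\zeta(\theta)=\frac12\mathbf 1_{I(\theta)}+\frac14\mathbf 1_{A(\theta)}+\frac14\mathbf 1_{C(\theta)}$.

**Lemma 3.** *Every edge $uv$ satisfies $\zeta_u(\theta)+\zeta_v(\theta)\le1$. Every item $v$ satisfies*
$$\int_0^{w_v}(1-\zeta_v(\theta))\,d\theta\le\tfrac74y_v+\tfrac34e_v+\tfrac14h_v.$$

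**Proof.** Let $uv$ be an edge with $u<v$. If both ends lie in $I(\theta)$, or if $u\in C(\theta)$ and $v\in A(\theta)$, then $y_u<c_v$, contrary to (6). If $u\in A(\theta)$ and $v\in C(\theta)$, then
$$\theta<2c_v+e_v\le2y_u+z(uv)\le2y_u+e_u+h_u\le\theta,$$
which is also impossible. So $I(\theta)$ is independent in $G$, and no edge joins $A(\theta)$ to $C(\theta)$. This proves the first assertion.

For the second, drop the index $v$. Let $\ell_I,\ell_A,\ell_C$ be the lengths of the ranges of $\theta$ in which the item belongs to the three sets. The integral equals $y+c+e-\frac12\ell_I-\frac14\ell_A-\frac14\ell_C$.

If $c\le y$, then $2c+e\le w$, and so $\ell_C\ge2c+e-y$. The integral is at most $\frac54y+\frac12c+\frac34e\le\frac74y+\frac34e$.

If $y\le c\le2y+2e$, then $\frac32c\le w\le2c+e$. Hence $\ell_I=\frac32(c-y)$ and $\ell_C=c+e$, and the integral is at most $\frac74y+\frac34e$.

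If $c\ge2y+2e$, then $\ell_I=c+e-\frac12y$, $\ell_C=c+e$ and $\ell_A\ge c-2y-e-h$. The integral is at most $\frac74y+\frac12e+\frac14h$. $\square$

**Theorem 4.** *For* **Max**, *there is a polynomial ordinal algorithm whose expected saving is at least $\frac47$ of that of an optimal 2-packing. In particular, it is a $\frac47$-approximation when all feasible sets have at most two items.*

**Proof.** The subroutine returns $M$ and the sizes $u_t$ of maximum matchings in the graphs $G[V_t]$. By (5) and Lemma 3,
$$\sum_t\lambda_tu_t\le\int_0^\infty\sum_{v\in V(\theta)}(1-\zeta_v(\theta))\,d\theta\le\tfrac74Y+\tfrac34\cdot2Z+\tfrac14Z=\tfrac74(Y+Z).$$
This is (4) with $\rho=\frac47$, and Lemma 2 applies. $\square$

In graph terms, every graph with ordered vertices has a random matching that contains, in expectation, at least $\frac47$ times as many edges inside each initial segment as a maximum matching of that segment.

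A *fractional partition* assigns numbers $x_S\ge0$ to the nonempty feasible sets, with $\sum_{S\ni v}x_S=1$ for every $v$. It saves $\sum_Sx_Sg(S)$.

**Theorem 5.** *For* **Max**, *every $\mathscr S$ and every order of the items, there is a fractional partition that saves at least $\frac47$ of the fractional optimum for all weights in this order.*

**Proof.** Put $s_t(x)=t-\sum_{S\cap V_t\ne\emptyset}x_S$, and let $u_t$ be its maximum over fractional partitions. Both (1) and (5) extend to $x$ by linearity.

Fix the weights. By linear programming duality, the fractional optimum equals $\sum_vy_v$ for some $y\ge0$ with $y(S)\ge g(S)$ for all $S\in\mathscr S$. Put $e=h=z=0$ and $c=w-y$. For a feasible set with first item $u$, the dual constraint reads
$$y_u\ge\sum_{v\in S\setminus\{u\}}c_v.$$
In particular (6) holds, and hence so does Lemma 3.

Now $I(\theta)$ and $A(\theta)$ are subsets of $C(\theta)$. No feasible triple $u<v<v'$ lies in $C(\theta)$, since it would give $\theta\ge y_u\ge c_v+c_{v'}>\theta$. A feasible set thus has at most two items with positive $\zeta$, and their values sum to at most 1. As before, $\sum_t\lambda_tu_t\le\frac74\sum_vy_v$.

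So for every $\lambda\ge0$, some $x$ satisfies $\sum_t\lambda_t(s_t(x)-\frac47u_t)\ge0$. By the minimax theorem, one $x$ satisfies $s_t(x)\ge\frac47u_t$ for all $t$. The theorem follows from (1). $\square$

## 5. Max criterion: arbitrary feasible sets

We now return to integral partitions. As in the algorithm of Hassin and Lahav [9], we take some larger sets greedily and then compute a matching. We also use blossoms that are themselves feasible. Let $\gamma=\frac{200}{101}$ and $R=\frac{23}3$.

**Algorithm 2** (a subroutine for Algorithm 1).

1. While the remaining items contain a feasible set $S$ with $3\le|S|\le5$ and $w(S)\le\gamma g(S)$, add $S$ to the solution and remove its items. Let $V'$ be the set of items left.
2. Compute $M$, $y$ and $z$ for $G[V']$ as in Section 4.
3. Let $P'$ consist of the maximal feasible blossoms and the edges of $M$ disjoint from them.
4. Add the better of $M$ and $P'$ to the solution, and complete it with singletons.

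**Theorem 6.** *For* **Max** *and every $\mathscr S$, there is a polynomial ordinal $0.505$-approximation.*

**Proof.** We show that Algorithm 2, with suitable bounds $u_t$, is a $\frac1\gamma$-subroutine. Let $Z_f$ be the part of $Z$ contributed by feasible blossoms.

*Claim 1. No feasible subset of $V'$ has five items with weights in $[\theta,R\theta]$, where $\theta>0$.*

Take five items of weight at least $\theta$ that form a feasible set, and let $W_j$ be the total weight of the last $j$ of them. By Step 1, $W_{j+1}>\gamma W_j$ for $j=2,3,4$. The first item therefore has weight
$$W_5-W_4>(\gamma-1)\gamma^2\cdot2\theta>7.68\,\theta>R\theta.$$

*Claim 2. $P'$ saves at least $Z+Z_f$.*

Apply (E3) to the smallest blossom containing an item $v$. This gives $w_v\ge e_v$. Let $D$ be a maximal feasible blossom, and put
$$Z_D=\tfrac12\sum_{B\subseteq D}(|B|-1)z_B,\qquad\beta=\sum_{B\supsetneq D}z_B.$$
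Summing $w_v\ge e_v$ over the items of $D$ other than the first, we get $g(D)\ge2Z_D+(|D|-1)\beta$.

The matching $M$ has $(|D|-1)/2$ edges inside $D$, and at most one edge leaving it. By laminarity, the values $z(uv)$ of these edges sum to at most $Z_D+\frac12(|D|+1)\beta$. Since $|D|\ge3$, this is at most $g(D)-Z_D$. Finally, each edge of $M$ saves at least $z(uv)$, these values sum to $Z$, and $\sum_DZ_D=Z_f$. The claim follows.

We now define $\zeta$. Among the items of $V'\cap V(\theta)$, let $I(\theta)$ be as in Section 4, and let
$$\begin{aligned}
A'(\theta)&=\{v:2y_v+e_v\le\theta<c_v\},\\
C'(\theta)&=\{v\notin A'(\theta):y_v\le\theta<2c_v+e_v,\ w_v\le R\theta\}.
\end{aligned}$$
Put $m(B)=\min\{4,|B|-1\}$ for a feasible blossom, and $m(B)=\min\{4,|B|-2\}$ for any other blossom.

For $u\in A'(\theta)$, let $B_1\supset\dots\supset B_p$ be the blossoms with first item $u$. Let $b_j=z_{B_1}+\dots+z_{B_j}$, with $b_0=0$. Define
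$$k_u(\theta)=\begin{cases}m(B_j)&\text{if }b_{j-1}\le\theta-2y_u-e_u<b_j,\\0&\text{if }\theta-2y_u-e_u\ge b_p.\end{cases}$$
Let $\zeta'_v(\theta)$ be $1-\frac14k_v(\theta)$ on $A'(\theta)$, $\frac14$ on $C'(\theta)$, and 0 elsewhere. Set
$$\zeta(\theta)=\tfrac23\mathbf 1_{I(\theta)}+\tfrac13\zeta'(\theta).$$

*Claim 3. The values $\zeta_v(\theta)$ sum to at most 1 on every feasible set $S$.*

Since $I(\theta)$ is independent, it suffices to prove this for $\zeta'$. By Claim 1, $S$ has at most four items in $C'(\theta)$. This settles the case in which $S$ misses $A'(\theta)$.

Suppose that $u\in S\cap A'(\theta)$. By (6), $A'(\theta)$ is independent, so $u$ is the only such item. Let $v\in S\cap C'(\theta)$. If $v<u$, then $c_u\le y_v\le\theta$, a contradiction. Thus $u<v$, and (6) gives
$$\theta-2y_u-e_u<z(uv)-e_u\le\sum_{i:\,v\in B_i}z_{B_i}.$$
No such $v$ exists if $\theta-2y_u-e_u\ge b_p$. Otherwise $v\in B_j$, where $j$ is the index in the definition of $k_u(\theta)$. Moreover, $S$ cannot contain all of $B_j$ unless $B_j$ is feasible. Hence $|S\cap C'(\theta)|\le k_u(\theta)$, as required.

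*Claim 4. Every $v\in V'$ satisfies*
$$\int_0^{w_v}(1-\zeta_v(\theta))\,d\theta\le\tfrac{23}{12}y_v+\tfrac{64}{69}e_v+\tfrac1{12}\sum_{B:\ v\text{ is first in }B}m(B)z_B.$$

The last term bounds the contribution of $k_v$. With the notation of Lemma 3, it remains to bound
$$\varphi=y+c+e-\tfrac23\ell_I-\tfrac13\ell_{A'}-\tfrac1{12}\ell_{C'}.$$
Note that $1-\frac1R=\frac{20}{23}$ and $1-\frac1{12}\cdot\frac{20}{23}=\frac{64}{69}$.

If $c\le y$, then $\ell_{A'}=0$ and $w/R\le y+e/R$. The item lies in $C'(\theta)$ for $y+e/R<\theta<2c+e$. Hence
$$\varphi\le\tfrac{13}{12}y+\tfrac56c+\tfrac{64}{69}e\le\tfrac{23}{12}y+\tfrac{64}{69}e.$$

If $y\le c\le2y+e$, then $\ell_{A'}=0$, $\ell_I=\frac32(c-y)$ and $w/R\le c+e/R$. The item lies in $C'(\theta)$ for $c+e/R<\theta<w$. Hence $\ell_{C'}\ge y+\frac{20}{23}e$, and $\varphi\le\frac{23}{12}y+\frac{64}{69}e$.

If $c\ge2y+e$, then $\ell_{A'}=c-2y-e$. Since $\min\{\frac32c,w\}\ge c+y+\frac12e$, we have $\ell_I\ge c-\frac12y+\frac12e$. Since $w\le2c$, the item lies in $C'(\theta)$ for $c<\theta<w$, so $\ell_{C'}\ge y+e$. Hence $\varphi\le\frac{23}{12}y+\frac{11}{12}e$. As $\frac{11}{12}<\frac{64}{69}$, this proves the claim.

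We can now complete the proof. If $\lambda_t=0$, put $u_t=n$. Otherwise let $u_t$ be the minimum of $\sum_{v\in V_t}(1-\zeta_v(\theta))$ over $\theta\in(w_{t+1},w_t]$. This is a step function with polynomially many explicit breakpoints, so $u_t$ can be computed in polynomial time. By Claim 3 and (5), $u_t\ge s_t(P)$ for every feasible partition $P$.

An infeasible blossom has $m(B)\le\frac34(|B|-1)$, and a feasible one has $m(B)\le|B|-1$. Therefore $\sum_Bm(B)z_B\le\frac32Z+\frac12Z_f$. Also, $\zeta$ vanishes outside $V'$. Claim 4 gives
$$\begin{aligned}
\sum_t\lambda_tu_t&\le w(V\setminus V')+\tfrac{23}{12}Y+\left(\tfrac{128}{69}+\tfrac18\right)Z+\tfrac1{24}Z_f\\
&\le w(V\setminus V')+\gamma(Y+Z)+\tfrac1{24}(Z_f-Y),
\end{aligned}$$
because $\frac{128}{69}+\frac18<1.9801<\gamma$ and $\frac{23}{12}+\frac1{24}<\gamma$.

Step 1 saves at least $w(V\setminus V')/\gamma$. By (E2) and Claim 2, Step 4 saves at least $Y+Z+\max\{0,Z_f-Y\}$. Thus (4) holds with $\rho=1/\gamma=0.505$, and Lemma 2 applies. $\square$

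## 6. Min criterion: approximation results

In this section $G$ is bipartite, so every feasible partition is a 2-packing. Under **Min**, an edge saves the larger of its two weights, and $r_t(M)$ is the number of edges of $M$ that meet $V_t$.

**Theorem 7.** *For* **Min** *and bipartite $G$, there is a polynomial ordinal $\frac45$-approximation.*

**Proof.** The subroutine returns a maximum weight matching $M$ and the exact values $u_t=\max_Pr_t(P)$, all found by matching computations. By Egerváry's theorem [13], $M$ saves $\sum_vy_v$ for some $y\ge0$ with $y_u+y_v\ge\max\{w_u,w_v\}$ on every edge. With $c=w-y$, every edge satisfies both $c_u\le y_v$ and $c_v\le y_u$.

For $\theta>0$, define the nondecreasing function $\Phi_\theta(x)=\frac12\mathbf 1[\theta\le x]+\frac12\mathbf 1[\theta\le\frac32x]$. Let
$$q_v(\theta)=\begin{cases}\max\left\{1-\Phi_\theta(c_v),\ \frac12\big(1-\Phi_\theta(c_v)+\Phi_\theta(y_v)\big)\right\}&\text{if }\theta\le w_v,\\\Phi_\theta(y_v)&\text{if }\theta>w_v.\end{cases}$$
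Every edge $uv$ that meets $V(\theta)$ has $q_u(\theta)+q_v(\theta)\ge1$. To see this, use the first term of the maximum when only one end lies in $V(\theta)$, and the second term when both do. Therefore
$$\sum_t\lambda_tu_t\le\sum_v\int_0^\infty q_v(\theta)\,d\theta,$$
and it suffices to show that each integral is at most $\frac54y_v$.

If $y_v\ge w_v$, then $q_v(\theta)=\Phi_\theta(y_v)$ for all $\theta$, and the integral equals $\frac54y_v$. Otherwise scale the weights so that $w_v=1$, and drop the index, so that $c=1-y$. The table lists the successive steps of $q$, starting from $\theta=0$. After the last step, $q=0$.

| Range of $y$ | Right ends of the steps | Values of $q$ | Integral |
|---|---|---|---|
| $[0,\frac13]$ | $y,\ \frac32y,\ c,\ 1$ | $\frac12,\frac14,0,\frac12$ | $\frac98y$ |
| $[\frac13,\frac25]$ | $y,\ \frac32y,\ c,\ \frac32c,\ 1$ | $\frac12,\frac14,0,\frac12,1$ | $\frac{15}8y-\frac14$ |
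| $[\frac25,\frac12]$ | $y,\ c,\ \frac32c,\ 1$ | $\frac12,\frac14,\frac12,1$ | $\frac54y$ |
| $[\frac12,\frac35]$ | $c,\ y,\ \frac32c,\ 1$ | $\frac12,\frac34,\frac12,1$ | $\frac54y$ |
| $[\frac35,\frac23]$ | $c,\ \frac32c,\ 1$ | $\frac12,\frac34,1$ | $\frac58y+\frac38$ |
| $[\frac23,1]$ | $c,\ \frac32c,\ 1,\ \frac32y$ | $\frac12,\frac34,1,\frac12$ | $\frac{11}8y-\frac18$ |

In each row the integral is at most $\frac54y$. Thus (4) holds with $\rho=\frac45$, and Lemma 2 applies. $\square$

## 7. Hardness results

The following bounds hold regardless of running time. In each instance, the feasible sets are the vertices and edges of a tree. The bounds therefore apply to COLOR SAVING, on the complement of that tree. Part (b) is due to Bosek et al. [3], and we include a short proof in the language of weights.

**Theorem 8.** *Even when $G$ is a tree, the following hold.*

(a) *For* **Max**, *no deterministic ordinal algorithm has ratio greater than $\frac12$.*

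(b) *For* **Max**, *no randomized or fractional ordinal algorithm has ratio greater than $\frac47$.*

(c) *For* **Min**, *no randomized ordinal algorithm has ratio greater than $\frac45$.*

**Proof.** (a) Take the path $(3,1,2,4)$. For the weights $(1,1,0,0)$, a positive ratio forces the set $\{1,2\}$. For unit weights the algorithm then saves 1, while the optimum is 2.

(b) The tree has levels $i=0,\dots,k$. Level $i$ consists of $2^i$ disjoint edges, each with a *heavy* end of weight $3\cdot2^{-i}$ and a *light* end of weight $2\cdot2^{-i}$. Each of these ends has a private leaf of weight $2^{-i}$. For $i<k$, the $2^{i+1}$ ends of level $i$ are joined one-to-one to the $2^{i+1}$ heavy ends of level $i+1$. Index the items by nonincreasing weight.

Put $y_v=2^{-i}$ on the ends of level $i$, and $y_v=0$ on the leaves. Every edge $uv$ saves exactly $y_u+y_v$. So no partition, integral or fractional, saves more than $\sum_vy_v=2(k+1)$.

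Let $i<k$ and $2^{-i}<\theta\le2\cdot2^{-i}$. Inside $V(\theta)$, the $2^{i+1}-2$ ends of the earlier levels can be matched to their leaves. We can add the $2^i$ edges of level $i$. If $\theta\le\frac32\cdot2^{-i}$, we can instead add the $2^{i+1}$ edges between levels $i$ and $i+1$. Writing $u_t$ for the size of a maximum matching in $G[V_t]$, we obtain
$$\sum_t\lambda_tu_t\ge\sum_{i<k}2^{-i-1}\big((3\cdot2^i-2)+(4\cdot2^i-2)\big)\ge\tfrac72k-4.$$

An ordinal $\rho$-approximation must also work for weights equal to 1 on $V_t$ and 0 elsewhere. Hence its expected value of $s_t$ is at least $\rho u_t$ for every $t$. By (1), $\rho(\frac72k-4)\le2(k+1)$. Letting $k$ grow gives $\rho\le\frac47$.

(c) Take the path $(5,3,1,2,4,6)$, and let $p$ be the probability that the algorithm uses $\{1,2\}$. For the weights $(1,1,0,0,0,0)$, it saves at most $2-p$ in expectation, and the optimum is 2. The only perfect matching contains $\{1,2\}$. So for unit weights the algorithm saves at most $2+p$, and the optimum is 3. The ratio is at most
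$$\min\left\{\frac{2-p}2,\ \frac{2+p}3\right\}\le\frac45.\qquad\square$$

**Corollary 9.** *For* **Max**, *the best deterministic ordinal ratio is $\frac12$. The best randomized ratio is $\frac47$ when the feasible sets have at most two items, and the best ratio for fractional partitions of arbitrary independence systems is also $\frac47$. For* **Min** *with a bipartite compatibility graph, the best randomized ordinal ratio is $\frac45$.*
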